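\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\fa}{\mathrm{FA}}
\newcommand{\md}{\mathrm{MD}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
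\newcommand{\hSig}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\mPsi}{\boldsymbol{\Psi}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Pilot-Length Threshold for Massive MIMO Activity Detection with Random Pilots and No Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance learning (CL) detects which of $N$ devices are active from pilots of length $M$ received at $Q$ antennas. It is routinely used without power control, yet its finite-sample guarantees deteriorate with the spread of the received powers. We determine the required pilot length, within a factor $1\pm\eps$, as a function of the whole power profile $\gamma_1,\ldots,\gamma_N$. For random Bernoulli or spherical pilots, i.i.d.\ Rayleigh fading and noise variance $\sigma^2$, the threshold for device $n$ is $\beta\sigma^2/\gamma_n+\sum_m\beta\gamma_m/(\gamma_n+\beta\gamma_m)$, where $\beta\sqrt Q$ is the sum of the Gaussian quantiles of the two target error probabilities. Below it, even a genie that knows all other powers fails. Above it, a randomized polynomial-time algorithm succeeds without knowing the powers, the sparsity or the noise variance. The result holds for error probabilities in $[N^{-10},1/4]$ when $M$ and $Q$ are large compared with $\log N$, $Q\log N$ is small compared with $M^2$, and the total power has a known bound of at most $2^N\sigma^2/Q$. Nothing else is assumed about the profile, not even sparsity. The algorithm adds noise to the data and removes it gradually, which lets the proof decouple each pilot from the covariance matrix learned so far.
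\end{abstract}

\begin{IEEEkeywords}
Activity detection, covariance learning, grant-free random access, near--far resistance, sharp threshold, sparse Bayesian learning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} grant-free random access (GFRA), a base station with $Q$ antennas observes $M$ pilot symbols, which follow the multiple measurement vector model
\begin{equation}\label{eq:model}
\Y=\A\mathbf X+\mathbf E\in\mathbb C^{M\times Q}.
\end{equation}
The columns $\va_1,\ldots,\va_N$ of $\A$ are the known pilots of $N>M$ devices, with $\|\va_n\|_2^2=M$. All entries of $\mathbf X$ and $\mathbf E$ are independent. Those in row $n$ of $\mathbf X$ are $\mathcal{CN}(0,\gamma_n)$, and those of $\mathbf E$ are $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2>0$. Device $n$ is \emph{active} if its received power $\gamma_n$ is positive. We call $\gam\in\mathbb R^N_{\ge0}$ the \emph{power profile} and let $K$ be the number of active devices. Given $\A$, the columns of $\Y$ are i.i.d.\ Gaussian with covariance matrix
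\[
\Sig=\sigma^2\I+\sum_{n=1}^N\gamma_n\va_n\va_n^\hop .
\]

Sparse Bayesian learning (SBL) \cite{wipf}, or covariance learning (CL), estimates $\gam$ by minimizing $\ell=\tr(\Sig^{-1}\mS)+\log|\Sig|$, where $\mS$ is the sample covariance matrix (SCM). Ollila, Esfandiari, Palomar and Wang \cite{source} developed parallel solvers for this problem. They showed that several solvers are driven by the same ratio $r_n=e_n/d_n$, where
\[
d_n=\va_n^\hop\Sig^{-1}\va_n,\qquad e_n=\va_n^\hop\Sig^{-1}\mS\Sig^{-1}\va_n .
\]
Their theory concerns stationarity. Their experiments measure missed detections as a function of $M$, $Q$ and $K$, with unequal powers and no power control.

If $r_n$ could be evaluated at the true covariance matrix of the \emph{other} devices and the noise, it would give the optimal test for device $n$. That matrix is unknown, it may be extremely ill-conditioned, and for $Q<M$ the SCM is singular. We ask how much longer the pilots must be when it has to be learned. Under the conditions stated below, an arbitrarily small fraction is enough.

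\subsection{Relevant Prior Work}

Fengler \emph{et al.} \cite{fengler} proved that nearly $M^2$ active devices can be identified. Their guarantee for exact detection \cite[Th.~1]{fengler} concerns an exhaustive search with known fading coefficients. It asks for a number of antennas of order at least
\begin{equation}\label{eq:fengler}
\Big(\frac{\gamma_{\max}}{\gamma_{\min}}\Big)^2\max\Big\{1,\frac{K^2}{M^2}\Big\}\log^2\!\Big(\frac{eN}{K}\Big)\log N .
\end{equation}
Their polynomial-time scaling law, for nonnegative least squares, has $Q\gg K$. The SBL bounds in \cite{khanna} also depend on the range of the powers. Ramesh \emph{et al.} \cite{ramesh} found the optimal order of $Q$ for equal powers, with a new measurement matrix for each column. For unequal powers their bound acquires the factor $(\gamma_{\max}/\gamma_{\min})^2$. Consistency and robustness of the global minimizer of $\ell$ as $Q$ grows are studied in \cite{chen,zarucha}, and near--far resistance with one antenna in \cite{fletcher}.

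The form of our threshold comes from Tse and Hanly \cite{tse}. They computed the signal-to-interference-plus-noise ratio (SINR) and the effective bandwidths of a linear receiver that \emph{knows} the active users and their powers. Liu and Yu \cite{liu} met the same fixed-point equation in the state evolution of approximate message passing. There the fading coefficients are known, and $N$, $K$ and $M$ grow proportionally before $Q$ does.

Our algorithm borrows several ideas. It selects devices stagewise \cite{stomp}, using the statistic of greedy CL \cite{marata,pote}, and it refits by weighted covariance matching \cite{comet}. Repeated halving of a diagonal loading is used in spectral sparsification \cite{kapralov}, and gradual removal of Gaussian noise in differential privacy \cite{brownian}. That added noise limits the bias caused by reusing data is a theme of adaptive data analysis \cite{russo}.

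\subsection{Contributions}

The results hold under assumptions (A1)--(A4) of Section~\ref{sec:genie}. In brief, the pilots are random, $\min\{M,Q\}\gg\log N$, the total SNR is at most $2^N/Q$, and either $Q\log N\ll M^2$ or $(K+M)\log^2N\ll M^2$.

1) We give an explicit pilot length $M_n^\star$ below which no detector meets the error targets for device $n$ (Theorem~\ref{th:converse}).

2) Our main result is that a polynomial-time detector, CL with noise annealing (CL-NA), meets these targets once $M\ge M_n^\star/(1-\eps)$ (Theorem~\ref{th:main}). It is given neither $\gam$, $K$ nor $\sigma^2$. It is thus optimal for each profile and each device, including the leading constant, and $Q$ may be far smaller than $M$.

3) We derive three consequences for GFRA. An interferer costs at most one pilot symbol, however strong it is. For equal powers and bounded noise-to-signal ratio, the factor $\log^2(eN/K)$ in \eqref{eq:fengler} and the exhaustive search are both unnecessary. In a cell with path-loss exponent $\alpha>2$ and no power control, the supportable load scales as $MQ^{1/\alpha}$ rather than $MQ^{1/2}$.

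\subsection{Organization and Notation}

Section~\ref{sec:genie} derives the threshold and the converse. Section~\ref{sec:alg} presents CL-NA, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:app} applies the results. Section~\ref{sec:concl} concludes. Most proofs are in the Appendix.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_\Fr$ for the Frobenius norm. The symbol $g_q$ denotes the average of $q$ independent unit exponential variables, and $z(p)$ is the upper $p$-quantile of the standard normal law. The accuracy $\eps\in(0,1)$ is fixed. The constant $C_\eps$ in the assumptions is sufficiently large and depends only on $\eps$. Other constants $C,c>0$ may depend on $\eps$ but not on $C_\eps$. The letter $\delta$ denotes a positive number that can be made arbitrarily small by increasing $C_\eps$. The values of $C$, $c$ and $\delta$ may change from line to line.

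\section{Genie-aided characterization of the problem}\label{sec:genie}

Let $p_\fa$ and $p_\md$ be the target probabilities of false alarm and missed detection per device. The profile is deterministic. Probabilities are taken over the pilots, the fading, the noise and any randomization in the detector. We assume the following.
\begin{itemize}
\item[(A1)] The pilots are i.i.d.\ and independent of $(\mathbf X,\mathbf E)$. They are either Bernoulli, with i.i.d.\ entries uniform on $\{(\pm1\pm\jmath)/\sqrt2\}$, or uniform on the sphere of radius $\sqrt M$.
\item[(A2)] $\min\{M,Q\}\ge C_\eps\log N$ and $p_\fa,p_\md\in[N^{-10},\frac14]$.
\item[(A3)] $\min\{Q\log N,\,(K+M)\log^2N\}\le M^2/C_\eps$.
\item[(A4)] The receiver knows a number $P$ such that $\sigma^2+\sum_m\gamma_m\le P\le 2^N\sigma^2/Q$.
\end{itemize}
For $N=300$ and $Q=50$, (A4) allows a range of more than $800$~dB. Both pilot ensembles satisfy $\E\,\va_n\va_n^\hop=\I$ and the Hanson--Wright inequality \cite{rv,adamczak}: for fixed Hermitian $\mH$ and $t>0$, with probability at least $1-2e^{-t}$,
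\begin{equation}\label{eq:hw}
|\va_n^\hop\mH\va_n-\tr\mH|\le C_0\big(\|\mH\|_\Fr\sqrt t+\|\mH\|_2\,t\big),
\end{equation}
where $C_0$ is an absolute constant.

Suppose that a genie reveals $\Sig_{\setminus n}=\Sig-\gamma_n\va_n\va_n^\hop$. Put
\begin{equation}\label{eq:genie}
\vc_n=\Sig_{\setminus n}^{-1}\va_n,\quad d_n^*=\va_n^\hop\vc_n,\quad b_n=\gamma_nd_n^* .
\end{equation}
After whitening by $\Sig_{\setminus n}$, activity of device $n$ raises the variance in one direction from $1$ to $1+b_n$ and changes nothing else. The likelihood ratio is therefore an increasing function of
\begin{equation}\label{eq:ratio}
r_n^*=\frac{\vc_n^\hop\mS\vc_n}{d_n^*}=(1+b_n)\,g,\qquad g=\frac{\vc_n^\hop\mS\vc_n}{\vc_n^\hop\Sig\vc_n}.
\end{equation}
Given $\A$, the variable $g$ has the law of $g_q$, where $q$ is the number of columns in the SCM. Its quantiles are nearly Gaussian.

\begin{lemma}\label{lem:gamma}
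For each $\omega\in(0,1)$ there is $c_\omega>0$ such that, if $p\le1/4$ and $z(p)^2\le c_\omega q$, then for both signs
\begin{align*}
\Prob\{\pm\sqrt q\,(g_q-1)\ge(1+\omega)z(p)\}&\le(1-c_\omega)p,\\
\Prob\{\pm\sqrt q\,(g_q-1)\ge(1-\omega)z(p)\}&\ge(1+c_\omega)p .
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gamma}.\end{proof}

Write $z_\fa=z(p_\fa)$ and $z_\md=z(p_\md)$. The genie thus needs an SINR $b_n$ of about
\[
\beta_\star=\frac{z_\fa+z_\md}{\sqrt Q}.
\]
To convert this into a pilot length, define the \emph{load function}
\[
h(\tau)=\sigma^2\tau+\sum_{m=1}^N\frac{\gamma_m\tau}{1+\gamma_m\tau}.
\]
It is strictly increasing and concave with $h(0)=0$, so
\begin{equation}\label{eq:concave}
h(\lambda\tau)\le\lambda h(\tau)\quad\text{for }\lambda\ge1 .
\end{equation}
The next lemma is a finite-size form of the Tse--Hanly equation that is uniform in the profile.

\begin{lemma}\label{lem:th}
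Assume (A1) and (A2). Let $s>0$, let $\tau$ solve $s\tau+h(\tau)=M$, and replace $\sigma^2$ by $\sigma^2+s$ in $\Sig$ and in \eqref{eq:genie}. With probability at least $1-2N^{-19}$, the numbers $\tr\Sig^{-1},d_1^*,\ldots,d_N^*$ are all within $C\sqrt{M\log N}/s$ of $\tau$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:th}.\end{proof}

This suggests, for an active device $n$, the threshold
\begin{equation}\label{eq:Mstar}
\boxed{\;M_n^\star=h\Big(\frac{\beta_\star}{\gamma_n}\Big)=\frac{\beta_\star\sigma^2}{\gamma_n}+\sum_{m=1}^N\frac{\beta_\star\gamma_m}{\gamma_n+\beta_\star\gamma_m}\;}
\end{equation}

\begin{theorem}\label{th:converse}
Assume (A1) and (A2), and let $n$ be active with $M_n^\star\ge(1+\eps)M$. Consider any test between the profile $\gam$ and the same profile with $\gamma_n$ set to zero. The test may depend on $\gam$ and $\sigma^2$. If its false-alarm probability is at most $p_\fa$, then its missed-detection probability exceeds $p_\md$.
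\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

\section{CL-NA algorithm}\label{sec:alg}

The algorithm first buries all devices in artificial noise and then halves its variance at each stage. Devices emerge roughly in order of power. Each is recorded while its SINR is still small, and it is suppressed from then on.

\subsection{The stages}

Set $\eta=\eps/10$, $\Lambda=24/\eta$, $Q_1=\lceil\eta Q\rceil$, $Q_2=Q-Q_1$ and
\[
\xi=20\sqrt{(\log N)/Q_1},\qquad s_k=2^{-k}PMQ .
\]
Let $\mathbf G_0,\mathbf G_1,\ldots$ be independent $M\times Q$ matrices with i.i.d.\ $\mathcal{CN}(0,1)$ entries. Stage $k$ works with $\Y_k=\Y+\mW_k$, where
\[
\mW_0=\sqrt{s_0}\,\mathbf G_0,\qquad \mW_{k+1}=\tfrac12\mW_k+\tfrac12\sqrt{s_k}\,\mathbf G_{k+1}.
\]
This samples a matrix Brownian motion at the decreasing times $s_k$. Thus $\mW_k$ has variance $s_k$ and is independent of the differences $\mW_j-\mW_k$, $j<k$. Let $\mS^{(1)}$ and $\mS^{(2)}$ be the SCMs of the first $Q_1$ and the last $Q_2$ columns of $\Y_k$, which we call batches 1 and 2.

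The state of the algorithm is a set $J$ of recorded devices, each with a rough power $\bar\gamma_m$. For $\vu\in[1,\Lambda]^{\{0\}\cup J}$ put
\[
\Om(\vu)=u_0s_k\I+\sum_{m\in J}u_m\bar\gamma_m\va_m\va_m^\hop,\qquad\mR=\Om(\mathbf 1).
\]
The \emph{fit} is $\hSig=\Om(\hat\vu)$, where $\hat\vu$ solves the convex problem
\begin{equation}\label{eq:fit}
\underset{\vu\in[1,\Lambda]^{\{0\}\cup J}}{\text{minimize}}\ \big\|\mR^{-1/2}\big(\mS^{(1)}-\Om(\vu)\big)\mR^{-1/2}\big\|_\Fr^2
\end{equation}
to additive accuracy $M/Q$, by a fixed deterministic method. This is the Fisher-scoring surrogate of $\ell$ at $\mR$. Keeping only the diagonal of its Hessian in the device powers gives the quadratic surrogate behind CL-FP in \cite{source}.

For $\Om\succ0$ write $\mPsi^{(i)}(\Om)=\Om^{-1}(\mS^{(i)}-\Om)\Om^{-1}$. The \emph{score} of a device $n\notin J$ in batch $i$ is
\begin{equation}\label{eq:score}
\rho_n^{(i)}=\frac{\va_n^\hop\mPsi^{(i)}(\hSig)\va_n-\tr\mPsi^{(i)}(\hSig)}{\tr\hSig^{-1}} .
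\end{equation}
The quadratic form equals $e_n-d_n$ evaluated at $\hSig$, so the score is a centered version of $r_n-1$. Algorithm~\ref{alg} lists the steps. Batch 1 is reused at every stage, and batch 2 is used once.

\begin{algorithm}[t]
\caption{\textsf{CL-NA} algorithm}\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Init}{Initialize}
\Input{$\Y$, $\A$, $P$, $\eps$, $p_\fa$.}
\Init{$J=\emptyset$.}
\For{$k=0,1,\ldots,2N$}{
Form $\Y_k$ and compute $\hSig$ from \eqref{eq:fit}.\;
\If{$s_k\tr\hSig^{-1}\le\eta M$ \textbf{\textup{or}} $k=2N$}{
\Return $J\cup\{n\notin J:\sqrt{Q_2}\,\rho_n^{(2)}>(1+\eta)z_\fa\}$.\;}
For all $n\notin J$ in parallel: if $\rho_n^{(1)}>\xi$, add $n$ to $J$ and set $\bar\gamma_n=\xi s_k/(2M)$.\;
}
\end{algorithm}

\subsection{Optimality and computational complexity}

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there is $C_\eps$ such that the following holds for every profile $\gam\in\mathbb R^N_{\ge0}$ under (A1)--(A4).
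\begin{enumerate}
\item[(i)] CL-NA declares each inactive device active with probability at most $p_\fa$.
\item[(ii)] It misses each active device $n$ with $M_n^\star\le(1-\eps)M$ with probability at most $p_\md$.
\item[(iii)] With probability at least $1-N^{-15}$, it stops after $\mathcal O(\log(PMQ/\sigma^2))$ stages.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

The algorithm does not use $p_\md$, so (ii) applies to each device with its own target.

Each stage costs $\mathcal O(QNM^2)$ arithmetic operations for fixed $\eps$. Indeed, $\mR\preceq\Om(\vu)\preceq\Lambda\mR$ on the feasible box, so the objective in \eqref{eq:fit} has curvature constant at most $2\Lambda^2M$. After $j$ Frank--Wolfe steps the error is then at most $4\Lambda^2M/(j+2)$ \cite[Th.~1]{jaggi}, and $\lceil4\Lambda^2Q\rceil$ steps suffice. Each step is a damped parallel update of cost $\mathcal O(NM^2)$, which is also the cost of all the scores.

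\section{Analysis of CL-NA}\label{sec:analysis}

In this section the stages are continued for all $k\ge0$, and $T$ denotes the stage at which the algorithm returns. We write $J_k$ for the set $J$ at the start of stage $k$, and $\hSig_k$ for the fit. The columns of $\Y_k$ have covariance $\Sig_k=\Sig+s_k\I$, and the quantities in \eqref{eq:genie} and \eqref{eq:ratio} now refer to $\Sig_k$. Define the deterministic numbers $\tau_k$, $f_k$ and $\beta_{n,k}$ by
\[
s_k\tau_k+h(\tau_k)=M,\quad f_k=\frac{s_k\tau_k}{M},\quad\beta_{n,k}=\gamma_n\tau_k .
\]
As $s_k$ decreases, $\tau_k$ increases and $f_k=1-h(\tau_k)/M$ decreases. Hence
\begin{equation}\label{eq:halving}
\tau_k\le\tau_{k+1}\le2\tau_k,\qquad f_k/2\le f_{k+1}\le f_k .
\end{equation}

Call $k$ \emph{admissible} if $f_k\ge\eta/4$. Since $\sigma^2\tau_k\le M$, an admissible $k$ satisfies
\begin{equation}\label{eq:count}
2^k\le4PMQ/(\eta\sigma^2)<2^{2N}.
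\end{equation}
Call stage $k$ \emph{regular} if $k$ is admissible and
\begin{align}
&\beta_{m,k}\ge\xi/2,\quad\bar\gamma_m\le\gamma_m\le\Lambda\bar\gamma_m&&\text{for all }m\in J_k,\label{eq:R1}\\
&\beta_{m,k}\le3\xi&&\text{for all }m\notin J_k.\label{eq:R2}
\end{align}
Note that $\xi\le\delta$ by (A2). For admissible $k$ and every $\A$,
\begin{equation}\label{eq:bbound}
b_n\le\gamma_nM/s_k\le4\beta_{n,k}/\eta .
\end{equation}

\subsection{Accuracy of the fit}

At a regular stage, the rough powers are correct only up to a constant factor. The fit nevertheless brings the matrix in the score close to that of the genie, so errors do not accumulate over the stages.

\begin{lemma}\label{lem:fit}
There is an event $\mathcal E$ of probability at least $1-N^{-17}$ on which the following holds for every regular stage $k$, every $n\notin J_k$ and $i\in\{1,2\}$. The ratios $\tr\hSig_k^{-1}/\tau_k$ and $d_n^*/\tau_k$ lie in $[1-\delta,1+\delta]$, and $\mZ=\mPsi^{(i)}(\hSig_k)-\mPsi^{(i)}(\Sig_{k,\setminus n})$ satisfies
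\begin{equation}\label{eq:Z}
\|\mZ\|_\Fr+\sqrt{\log N}\,\|\mZ\|_2\le\delta\tau_k/\sqrt Q .
\end{equation}
The claim about $\tr\hSig_k^{-1}$ also holds if $J_k$ contains all devices.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fit}.\end{proof}

\subsection{Decoupling a pilot from the data}

We cannot apply \eqref{eq:hw} to $\mZ$, because the data depend on $\va_n$ when device $n$ is active. However, while its SINR is small, the noisy data reveal little about $\va_n$, no matter how they are processed. Let $\mathcal F_{n,k}$ be the $\sigma$-field generated by $\Y_0,\ldots,\Y_k$ and the pilots $\va_m$, $m\ne n$.

\begin{lemma}\label{lem:dec}
Fix $n$ and $t\ge1$. Let $(\mZ_k)$ be Hermitian matrices adapted to $(\mathcal F_{n,k})_k$, and let $\kappa$ be a finite stopping time of this filtration. Outside an event of probability at most $e^{-t}$, if $\kappa$ is admissible and $\beta_{n,\kappa}\le3\xi$, then
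\[
|\va_n^\hop\mZ_\kappa\va_n-\tr\mZ_\kappa|\le C\big(\|\mZ_\kappa\|_\Fr\sqrt{t'}+\|\mZ_\kappa\|_2\,t'\big),
\]
where $t'=t+Q\beta_{n,\kappa}^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dec}.\end{proof}

Until device $n$ is recorded, the fit depends on $\va_n$ only through the data. The two lemmas therefore show that its score follows the genie's statistic. Below, $g$ is the variable in \eqref{eq:ratio} for device $n$, stage $k$ and batch $i$.

\begin{lemma}\label{lem:score}
Fix $n$ and $1\le t\le20\log N$. Let either $k$ be fixed and $i=1$, or $k=T$ and $i=2$. Then $g$ has the law of $g_{Q_i}$. Outside an event of probability at most $5e^{-t}$, if $\mathcal E$ occurs, stage $k$ is regular and $n\notin J_k$, then $|g-1|\le2\sqrt{t/Q_i}$ and
\begin{equation}\label{eq:couple}
\big|\rho_n^{(i)}-\beta_{n,k}-(g-1)\big|\le\delta\big(\beta_{n,k}+\sqrt{t/Q}\big).
\end{equation}
\end{lemma}
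\begin{proof}See Appendix~\ref{app:score}.\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Apply Lemma~\ref{lem:score} with $i=1$ and $t=20\log N$ to all $n$ and all admissible $k$. Let $\mathcal G$ be the event that $\mathcal E$ occurs and none of the exceptional events does. By \eqref{eq:count}, $\Prob(\mathcal G)\ge1-N^{-15}$.

\emph{On $\mathcal G$, every admissible stage is regular.} We have $\tau_0\le1/(PQ)$, so $\beta_{m,0}\le1/Q\le3\xi$ and $h(\tau_0)\le1/Q$. Thus stage $0$ is regular. Suppose that stage $k$ is regular. Since $2\sqrt{t/Q_1}<0.45\,\xi$, Lemma~\ref{lem:score} gives
\[
|\rho_n^{(1)}-\beta_{n,k}|\le\xi/2\quad\text{for all }n\notin J_k .
\]
A device recorded at stage $k$ therefore has $\xi/2\le\beta_{n,k}\le3\xi$. It follows that
\[
\frac{\gamma_n}{\bar\gamma_n}=\frac{2\beta_{n,k}}{\xi f_k}\in[1,\Lambda].
\]
A device that remains unrecorded has $\beta_{n,k}\le3\xi/2$, and so $\beta_{n,k+1}\le3\xi$ by \eqref{eq:halving}. As $\beta_{m,k}$ increases with $k$, both \eqref{eq:R1} and \eqref{eq:R2} hold at stage $k+1$.

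\emph{Stopping.} The last admissible $k$ has $f_k<\eta/2$ by \eqref{eq:halving}. On $\mathcal G$, Lemma~\ref{lem:fit} shows that the stopping rule is met at that stage or earlier. Hence stage $T$ is regular, and (iii) follows from \eqref{eq:count}. The stopping rule and Lemma~\ref{lem:fit} also give $f_T\le2\eta$, that is,
\begin{equation}\label{eq:final}
h(\tau_T)\ge(1-2\eta)M .
\end{equation}

\emph{The final test.} Take $\omega=\eta/2$ in Lemma~\ref{lem:gamma}. It applies because $z(p)^2\le2\log(1/p)\le20\log N$ for $p\in\{p_\fa,p_\md\}$. We use Lemma~\ref{lem:score} with $k=T$, $i=2$ and $t=\log(10/(c_\omega p))$. Then $t\le20\log N$ and $\sqrt t\le Cz(p)$. The exceptional event and the complement of $\mathcal G$ have total probability at most $c_\omega p/2+N^{-15}\le c_\omega p$. We argue outside these events.

Let $n$ be inactive and $p=p_\fa$. Then $n\notin J_T$ by \eqref{eq:R1}. By \eqref{eq:couple}, a false alarm implies $\sqrt{Q_2}(g-1)\ge(1+\omega)z_\fa$. This has probability at most $(1-c_\omega)p_\fa$, which proves (i).

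Let $M_n^\star\le(1-10\eta)M$ and $p=p_\md$. By \eqref{eq:final}, $h(\tau_T)\ge(1+8\eta)h(\beta_\star/\gamma_n)$. Then \eqref{eq:concave} gives $\beta_{n,T}\ge(1+8\eta)\beta_\star$. Since $Q_2\ge(1-2\eta)Q$ and $\eta<1/10$,
\[
\sqrt{Q_2}\,\beta_{n,T}\ge(1+4\eta)(z_\fa+z_\md).
\]
If $n$ is missed, then $n\notin J_T$ and $\sqrt{Q_2}\rho_n^{(2)}\le(1+\eta)z_\fa$. By \eqref{eq:couple}, this implies $\sqrt{Q_2}(g-1)\le-(1+\omega)z_\md$, which has probability at most $(1-c_\omega)p_\md$. This proves (ii). \hfill$\square$

\section{Application to GFRA}\label{sec:app}

Each term of the sum in \eqref{eq:Mstar} is less than one. This gives an exact recovery condition in which strong devices saturate.

\begin{corollary}\label{cor}
Assume (A1)--(A4) with $p_\fa=p_\md=N^{-2}$. Let $\bar\beta=4\sqrt{(\log N)/Q}$, and let $\gamma_{\min}$ be the smallest active power. If
\[
(1-\eps)M\ge\frac{\bar\beta\sigma^2}{\gamma_{\min}}+\sum_m\min\Big\{1,\frac{\bar\beta\gamma_m}{\gamma_{\min}}\Big\},
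\]
then CL-NA returns exactly the active set with probability at least $1-1/N$.
\end{corollary}
\begin{proof}
We have $\beta_\star\le\bar\beta$. Apply Theorem~\ref{th:main} and a union bound over the devices.
\end{proof}

\emph{Unequal powers.} Suppose that $K\le(1-2\eps)M$ and that the weakest device has pilot SNR $M\gamma_{\min}/\sigma^2\ge1$. By Corollary~\ref{cor}, $Q=\mathcal O(\log N)$ antennas suffice for exact recovery, with a constant depending only on $\eps$. This holds throughout the range of powers in (A4), over which \eqref{eq:fengler} can be exponential in $N$.

\emph{Perfect power control.} If all active powers equal $\gamma$, then
\[
M_n^\star=\frac{z_\fa+z_\md}{\sqrt Q}\Big(\frac{K}{1+\beta_\star}+\frac{\sigma^2}{\gamma}\Big).
\]
Let $\sigma^2\le K\gamma$, and let $K\log N/M^2$ be below a small constant. Then $Q=\mathcal O(\max\{1,K^2/M^2\}\log N)$ is compatible with (A3) and gives exact recovery in polynomial time.

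\emph{Path loss without power control.} Spread $K$ active devices evenly over a disc, so that the $m$th nearest is at relative distance $\sqrt{m/K}$. With path-loss exponent $\alpha>2$, the powers are $\gamma_m=\gamma_K(K/m)^{\alpha/2}$. Assume $\sigma^2\le\gamma_K$. Comparing the sum in \eqref{eq:Mstar} with an integral gives, for the device at the cell edge,
\[
M_K^\star=K\beta_\star^{2/\alpha}\int_0^{\beta_\star^{-2/\alpha}}\frac{du}{1+u^{\alpha/2}}+\mathcal O(1).
\]
The integral tends to $(2\pi/\alpha)/\sin(2\pi/\alpha)$ as $\beta_\star\to0$. In the regime of Theorems~\ref{th:converse} and~\ref{th:main}, the largest load at which all devices meet their targets is therefore asymptotic to
\[
\frac{\sin(2\pi/\alpha)}{2\pi/\alpha}\;M\Big(\frac{Q}{(z_\fa+z_\md)^2}\Big)^{1/\alpha},
\]
provided that this is below $N$. For $\alpha=4$, doubling the load at a fixed pilot length takes sixteen times as many antennas. With power control it takes four times as many. By Theorem~\ref{th:converse}, no detector avoids this loss for these pilot ensembles.

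\section{Conclusions}\label{sec:concl}

Under (A1)--(A4), the pilot length needed to detect a device is given by \eqref{eq:Mstar} within a factor $1\pm\eps$, for every power profile. To first order, nothing is lost by having to learn the interference covariance matrix, or by having to do so in polynomial time.

The constant $C_\eps$ produced by the proof is large, and we make no claim about performance at small dimensions. The artificial noise is essential to our argument. We have not shown that the solvers of \cite{source}, or the minimizer of $\ell$, attain the same threshold. That question remains open, as do extensions to correlated antennas and to fewer than $\log N$ antennas.

\appendix

\subsection{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

Consider any sequence of pairs $(p,q)$ with $p\le1/4$ and $z(p)^2/q\to0$. Then $q\to\infty$, and along a subsequence $z(p)$ converges in $[z(1/4),\infty]$. If the limit is finite, use the central limit theorem. If it is infinite, use $\log p\sim-z(p)^2/2$ and the moderate deviation principle \cite[Th.~3.7.1]{dz}, by which
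\[
\log\Prob\{\pm\sqrt q(g_q-1)\ge x\}\sim-x^2/2
\]
when $x\to\infty$ and $x=o(\sqrt q)$. In both cases the first probability in the lemma, divided by $p$, has a limit below one. The second, divided by $p$, has a limit in $(1,\infty]$. If no $c_\omega$ existed, some such sequence would contradict these limits.

\subsection{Proof of Lemma~\ref{lem:th}}\label{app:th}

Let $x=\tr\Sig^{-1}$. The matrix $\Sig_{\setminus m}\succeq s\I$ is independent of $\va_m$, and $|\tr\Sig_{\setminus m}^{-1}-x|\le1/s$ by the Sherman--Morrison formula. So \eqref{eq:hw} with $t=20\log N$ gives $|d_m^*-x|\le e$ for all $m$ with the stated probability, where $e=C\sqrt{M\log N}/s$. Expanding $\tr(\Sig^{-1}\Sig)$ gives
\begin{equation}\label{eq:identity}
M=(\sigma^2+s)x+\sum_m\frac{\gamma_md_m^*}{1+\gamma_md_m^*}.
\end{equation}
The increasing function $y\mapsto sy+h(y)$ is thus at most $M$ at $\max\{x-e,0\}$ and at least $M$ at $x+e$. Hence $|x-\tau|\le e$ and $|d_m^*-\tau|\le2e$.

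\subsection{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Let $h_0$ be the load function of the profile with $\gamma_n$ set to zero, so that $h\le h_0+1$. Let $d=d_n^*$, with no added noise.

Write \eqref{eq:identity} for this profile with $s=0$ and take expectations. The first term has mean $\sigma^2\E\,d$. In the $m$th term we may replace $\va_m$ by $\va_n$, since both are independent of the matrix being inverted. Adding $\gamma_m\va_m\va_m^\hop$ back to that matrix can only decrease the term. Therefore
\begin{equation}\label{eq:mean}
\E\,h_0(d)\le M .
\end{equation}

Fix a small $\theta>0$ depending only on $\eps$. Apply Lemma~\ref{lem:th} to the same profile with $\tau=h_0^{-1}((1-\theta)M)$ and $s=\theta M/\tau$. Adding noise decreases $d$. So, for $C_\eps$ large, $d\ge(1-\theta)\tau$ with probability at least $1-\theta$, and then $h_0(d)\ge(1-2\theta)M$ by \eqref{eq:concave}. Let $\pi_0$ be the probability that $h_0(d)>(1+\eps/4)M$. By \eqref{eq:mean},
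\[
\pi_0(1+\eps/4)+(1-\pi_0-\theta)(1-2\theta)\le1,
\]
so $\pi_0\le12\theta/\eps$. On the complementary event, $h(d)\le(1+\eps/3)M$. Since $(1+\eps/2)(1+\eps/3)\le1+\eps$, \eqref{eq:concave} then gives $h((1+\eps/2)d)\le M_n^\star$. It follows that
\[
b_n\le b:=(1-\omega)\beta_\star,\qquad\omega=\eps/3 .
\]

Let $\psi(x)$ be the least missed-detection probability at false-alarm level $x$ for testing $g_Q$ against $(1+b)g_Q$. It is convex and nonincreasing in $x$, and it increases when $b$ decreases. Conditioning on $\A$ and using \eqref{eq:ratio} and Jensen's inequality, the missed-detection probability of the given test is at least
\[
(1-\pi_0)\,\psi\big(p_\fa/(1-\pi_0)\big).
\]
Choose $\theta$ so that $(1-\pi_0)(1+c_\omega)>1$. By Lemma~\ref{lem:gamma}, the Neyman--Pearson threshold at level $p_\fa/(1-\pi_0)$ is at least $1+(1-\omega)z_\fa/\sqrt Q$. The variable $(1+b)g_Q$ is below this value whenever $g_Q\le1-(1-\omega)z_\md/\sqrt Q$. By Lemma~\ref{lem:gamma} again, the missed-detection probability is at least $(1-\pi_0)(1+c_\omega)p_\md>p_\md$.

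\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Fix an admissible $k$ and drop it from the notation. Then $s\le M/\tau\le Cs$, and the equation for $\tau$ gives
\begin{equation}\label{eq:budget}
(\sigma^2+s)\tau+\sum_{m:\,\beta_m\le1}\beta_m\le2M .
\end{equation}
Define the deterministic quantities
\begin{gather*}
J^+=\{m:\beta_m\ge\xi/2\},\\
D=M+\min\{K,M/\xi\},\qquad F=\xi\sqrt D .
\end{gather*}
Each $m\in J^+$ contributes at least $\xi/3$ to $h(\tau)\le M$. Hence $|J^+|\le\min\{K,3M/\xi\}$, which is at most $3D$ and, by (A3), at most $M^2$. Also $D/Q\le F^2\le2M\xi$.

Steps 1 and 2 define events that do not refer to the run of the algorithm. They fail with total probability at most $Ce^{-cM}\le N^{-20}$. We let $\mathcal E$ be the intersection of these events and the event of Lemma~\ref{lem:th}, over all admissible $k$. By \eqref{eq:count}, it has the required probability.

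\emph{Step 1: the pilots.} Put $\mB_m=\va_m\va_m^\hop-\I$. For a fixed real vector $\vv$, with probability at least $1-2e^{-M}$,
\[
\Big\|\sum_mv_m\mB_m\Big\|_2\le C\big(\sqrt M\|\vv\|_2+M\|\vv\|_\infty\big).
\]
This is Bernstein's inequality for the independent subexponential variables $|\mathbf x^\hop\va_m|^2-1$, combined with a $1/4$-net of unit vectors $\mathbf x$ \cite[Secs.~2.8 and 4.4]{vershynin}. We apply it to two restrictions of $\gam$. By \eqref{eq:budget}, $\sum_{m\notin J^+}\beta_m^2\le\min\{K\xi^2,M\xi\}\le F^2$. Using $\|\cdot\|_\Fr\le\sqrt M\|\cdot\|_2$ for the first bound and \eqref{eq:budget} for the second, we obtain
\begin{align}
\Big\|\sum_{m\notin J^+}\gamma_m\mB_m\Big\|_\Fr&\le CsF,\label{eq:p1}\\
\Big\|\sum_{m:\,\beta_m\le1}\gamma_m\va_m\va_m^\hop\Big\|_2&\le Cs .\label{eq:p2}
\end{align}

We also use the following case of \cite[Th.~3.3]{alpt}. Let $\mathbf x_1,\ldots,\mathbf x_p$ be independent centered vectors in $\mathbb R^p$ with $p/2<\|\mathbf x_j\|_2^2<p$, whose marginals in all unit directions have subexponential norm at most $C$. Then, with probability at least $1-Ce^{-c\sqrt p}$, the matrix with these columns has norm at most $C\sqrt p$. The Hermitian matrices form a real space of dimension $p=M^2$, we have $\|\mB_m\|_\Fr^2=M^2-M$, and \eqref{eq:hw} bounds the marginals. Padding $J^+$ with independent pilots to $M^2$ elements, we get
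\begin{equation}\label{eq:p3}
\Big\|\sum_{m\in J^+}v_m\mB_m\Big\|_\Fr\le CM\|\vv\|_2\quad\text{for all real }\vv .
\end{equation}

\emph{Step 2: the data.} Condition on $\A$. For either batch, write $\mS^{(i)}=\Sig^{1/2}\mU\mU^\hop\Sig^{1/2}$, where $\mU$ is $M\times Q_i$ with i.i.d.\ $\mathcal{CN}(0,1/Q_i)$ entries. Recall that $Q_i\ge\eta Q$. With probability at least $1-Ce^{-M}$,
\begin{equation}\label{eq:Unorm}
\|\mU\|_2^2\le C(1+M/Q).
\end{equation}
For fixed Hermitian $\mH$, Bernstein's inequality for exponential variables shows that each of
\begin{align}
|\tr\mH(\mU\mU^\hop-\I)|&\le C\Big(\|\mH\|_\Fr\sqrt{\tfrac uQ}+\|\mH\|_2\tfrac uQ\Big),\label{eq:b1}\\
\|\mH\mU\|_\Fr&\le C\Big(\|\mH\|_\Fr+\|\mH\|_2\sqrt{\tfrac uQ}\Big)\label{eq:b2}
\end{align}
fails with probability at most $2e^{-u}$. The second bound is the first applied to $\mH^2$. In both, the left side is a seminorm of $\mH$ and the right side is a norm. The unit sphere of a $p$-dimensional normed space has a $1/2$-net of size $5^p$. So, after doubling $C$, each bound holds on the whole of a given $p$-dimensional real space, except with probability $2\cdot5^pe^{-u}$.

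Let $\mathcal L$ be the real span of $\I$, $\Sig$ and the matrices $\va_m\va_m^\hop$, $m\in J^+$. Its dimension is at most $3D+2$. At a regular stage $J\subseteq J^+$, and each $\bar\gamma_m$ is a number of the form $\xi s_j/(2M)$ in $[\gamma_m/\Lambda,\gamma_m]$. Thus $\mR$ belongs to a list of at most $(2+\log_2\Lambda)^{3D}$ matrices determined by $\A$. Take $u=CD$. With probability at least $1-Ce^{-M}$, \eqref{eq:b1} holds on $\Sig^{1/2}\mR^{-1}\mathcal L\,\mR^{-1}\Sig^{1/2}$ for every $\mR$ in the list, and \eqref{eq:b2} holds on $\Sig^{-1/2}\mathcal L\,\Sig^{-1/2}$. Here $u/Q\le CF^2$.

\emph{Step 3: the fit.} Assume that $\mathcal E$ occurs and the stage is regular. By \eqref{eq:R1}, \eqref{eq:R2}, \eqref{eq:budget} and \eqref{eq:p2},
\begin{equation}\label{eq:equiv}
\mR\preceq\Sig\preceq C\mR,\qquad s\I\preceq\mR\preceq\hSig\preceq\Lambda\mR .
\end{equation}
Put $w=\sigma^2+s+\sum_{m\notin J}\gamma_m$ and
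\[
\Sig^\circ=w\I+\sum_{m\in J}\gamma_m\va_m\va_m^\hop .
\]
By \eqref{eq:budget}, $s\le w\le8s/\eta$, so $\Sig^\circ$ is feasible in \eqref{eq:fit}. Write $\|\mV\|_{\mR}=\|\mR^{-1/2}\mV\mR^{-1/2}\|_\Fr$, with inner product $\langle\cdot,\cdot\rangle_{\mR}$. We have $\Sig-\Sig^\circ=\sum_{m\notin J}\gamma_m\mB_m$. Apply \eqref{eq:p1} outside $J^+$, and \eqref{eq:p3} on $J^+\setminus J$, where $\gamma_m\le3\xi/\tau$. This gives $\|\Sig-\Sig^\circ\|_{\mR}\le CF$.

Let $\mV=\hSig-\Sig^\circ\in\mathcal L$. Comparing the objective values of $\hSig$ and $\Sig^\circ$ gives
\[
\|\mV\|_{\mR}^2\le2\langle\mS^{(1)}-\Sig,\mV\rangle_{\mR}+2\langle\Sig-\Sig^\circ,\mV\rangle_{\mR}+M/Q .
\]
The first inner product is $\tr\mH(\mU\mU^\hop-\I)$ with $\mH=\Sig^{1/2}\mR^{-1}\mV\mR^{-1}\Sig^{1/2}$. By \eqref{eq:equiv}, $\|\mH\|_\Fr\le C\|\mV\|_{\mR}$ and $\|\mH\|_2\le C$. Step 2 yields $\|\mV\|_{\mR}^2\le CF\|\mV\|_{\mR}+CF^2$, so $\|\hSig-\Sig\|_{\mR}\le CF$.

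For $\Om\succ0$ put $\Del=\Sig^{-1/2}(\Om-\Sig)\Sig^{-1/2}$. For $\Om=\hSig$, the last bound, \eqref{eq:equiv} and \eqref{eq:b2} show that, in both batches,
\begin{equation}\label{eq:Delta}
\|\Del\|_\Fr+\|\Del\mU\|_\Fr\le CF .
\end{equation}
The same holds for $\Om=\Sig_{\setminus n}$ with $n\notin J$. In that case $\Del$ has rank one and norm at most $b_n\le C\xi$ by \eqref{eq:bbound}, and $\xi\|\mU\|_2\le C\xi\sqrt M\le CF$.

\emph{Step 4: perturbation.} Both choices of $\Om$ satisfy $\Om\succeq s\I$ and $\Sig\preceq C\Om$. So $\mL=\Om^{-1}\Sig^{1/2}$ has $\|\mL\|_2\le C/\sqrt s$. Moreover,
\begin{gather*}
\mPsi^{(i)}(\Om)=(\mL\mU)(\mL\mU)^\hop-\Om^{-1},\\
\mL-\Sig^{-1/2}=-\mL\Del,\qquad\Om^{-1}-\Sig^{-1}=-\mL\Del\Sig^{-1/2}.
\end{gather*}
The last identity gives
\[
|\tr\hSig^{-1}-\tr\Sig^{-1}|\le C\sqrt M\,F/s\le C\sqrt\xi\,\tau .
\]
With Lemma~\ref{lem:th}, whose error is at most $\delta\tau$, this proves the claims on the two ratios. Next, compare each $\mPsi^{(i)}(\Om)$ with $\mPsi^{(i)}(\Sig)$. The identities, \eqref{eq:Unorm} and \eqref{eq:Delta} give
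\[
\|\mZ\|_\Fr\le\frac{CF}{s}\sqrt{1+\frac MQ},\qquad\|\mZ\|_2\le\frac Cs\Big(1+\frac MQ\Big).
\]

Suppose first that $Q\log N\le M^2/C_\eps$. Using $F^2\le2M\xi$ and $1/s\le C\tau/M$, we find that both $Q\|\mZ\|_\Fr^2/\tau^2$ and $\sqrt{Q\log N}\,\|\mZ\|_2/\tau$ are at most
\[
C\bigg(\frac{\sqrt{Q\log N}}{M}+\sqrt{\frac{\log N}{Q}}\bigg)\le\delta .
\]
Otherwise $Q\ge M$ by (A2), and the second alternative of (A3) holds. Using $\|\mZ\|_2\le\|\mZ\|_\Fr$ and $F^2\le\xi^2(K+M)$, it suffices to note that
\[
\frac{Q\log N}{\tau^2}\|\mZ\|_\Fr^2\le\frac{C(K+M)\log^2N}{M^2}\le\delta .
\]
This proves \eqref{eq:Z}.

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Let $\Prob_0$ be the law of $(\A,\Y_0,\Y_1,\ldots)$ when $\gamma_n$ is set to zero. We keep $\mZ_k$ and $\kappa$ as the same functions of the data, and we keep the original numbers $\beta_{n,k}$. Under $\Prob_0$, the pilot $\va_n$ is independent of all $\mathcal F_{n,k}$.

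For $u\in\{t,2t,4t,\ldots\}$, let $k(u)$ be the largest admissible $k$ with $\beta_{n,k}\le3\xi$ and $Q\beta_{n,k}^2\le u$. Values of $u$ with no such $k$ are skipped. Put $C_1=32/\eta^2+5$. Let $E_u$ be the event that $\kappa\le k(u)$ and
\[
|\va_n^\hop\mZ_\kappa\va_n-\tr\mZ_\kappa|>C_0\big(\|\mZ_\kappa\|_\Fr\sqrt{C_1u}+\|\mZ_\kappa\|_2C_1u\big).
\]
By \eqref{eq:hw}, $\Prob_0(E_u)\le2e^{-C_1u}$.

The event $E_u$ is determined by $(\A,\Y_0,\ldots,\Y_{k(u)})$. Under both laws, the differences $\Y_j-\Y_{k(u)}$, $j<k(u)$, have the same distribution and are independent of $(\A,\Y_{k(u)})$. The likelihood ratio $L$ of these data is therefore that of $\Y_{k(u)}$ given $\A$. After whitening, it compares $Q$ samples of $\mathcal{CN}(0,1+b_n)$ with $Q$ samples of $\mathcal{CN}(0,1)$. By \eqref{eq:bbound}, $b_n\le1/2$ and $Qb_n^2\le16u/\eta^2$. A Gaussian integral gives
\[
\E_0[L^2\mid\A]=(1-b_n^2)^{-Q}\le e^{2Qb_n^2}\le e^{32u/\eta^2}.
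\]
By the Cauchy--Schwarz inequality, $\Prob(E_u)\le(2e^{-5u})^{1/2}\le e^{-2u}$. These bounds sum to at most $e^{-t}$. Outside the union of the $E_u$, use the smallest $u$ in the list with $u\ge Q\beta_{n,\kappa}^2$. It satisfies $\kappa\le k(u)$ and $u\le2t'$, which proves the claim.

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

The stage $T$ is determined by $\A$ and batch 1, including its artificial noise. Given these, batch 2 at stage $T$ has i.i.d.\ $\mathcal{CN}(\mathbf 0,\Sig_T)$ columns. So in both cases of the lemma we may condition on $\A$ and $k$, and the whitened batch $\mU$ of Appendix~\ref{app:fit} is still Gaussian with i.i.d.\ entries. In particular, $g$ has the law of $g_{Q_i}$. Since $t\le Q_i/3$, the Chernoff bound gives $|g-1|\le2\sqrt{t/Q_i}$ except with probability $2e^{-t}$.

Drop the index $k$, and put $\beta=\beta_{n,k}$ and $\mPsi^*=\mPsi^{(i)}(\Sig_{\setminus n})$. By \eqref{eq:ratio} and \eqref{eq:score}, with $\mZ$ as in Lemma~\ref{lem:fit},
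\begin{equation}\label{eq:split}
\begin{aligned}
\rho_n^{(i)}\tr\hSig^{-1}={}&d_n^*\big((1+b_n)g-1\big)-\tr\mPsi^*\\
&+\big(\va_n^\hop\mZ\va_n-\tr\mZ\big).
\end{aligned}
\end{equation}
We bound the last two terms when $\mathcal E$ occurs, the stage is regular and $n\notin J$.

With $\mH=\Sig^{1/2}\Sig_{\setminus n}^{-2}\Sig^{1/2}$, we have
\[
\tr\mPsi^*=\tr\mH(\mU\mU^\hop-\I)+\gamma_n\va_n^\hop\Sig_{\setminus n}^{-2}\va_n .
\]
Here $\|\mH\|_2\le C/s$, and the last term is at most $b_n/s$. By \eqref{eq:b1}, except with probability $2e^{-t}$,
\[
|\tr\mPsi^*|\le\frac Cs\Big(\sqrt{\frac{Mt}{Q}}+\beta\Big)\le\delta\tau\big(\beta+\sqrt{t/Q}\big).
\]

Now consider the run of the algorithm on the same data in which device $n$ is never scored or recorded. Its fits $\hSig_j'$ are adapted to $(\mathcal F_{n,j})_j$, and its final stage $T'$ is a stopping time. If $n\notin J_k$ in the actual run, then the two runs have the same fits up to and including stage $k$. In particular, $n\notin J_T$ implies $T'=T$. Apply Lemma~\ref{lem:dec} to the adapted matrices
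\[
\mZ_j=\mPsi^{(i)}(\hSig_j')-\mPsi^{(i)}(\Sig_{j,\setminus n}),
\]
formed with the SCM of stage $j$, and to $\kappa=k$ or $\kappa=T'$, respectively. In the situation considered, $\mZ_\kappa=\mZ$ and $t'\le t+9Q\xi^2\le C\log N$. By \eqref{eq:Z}, except with probability $e^{-t}$,
\[
|\va_n^\hop\mZ\va_n-\tr\mZ|\le\delta\tau\sqrt{t'/Q}\le\delta\tau\big(\beta+\sqrt{t/Q}\big).
\]

Finally, Lemma~\ref{lem:fit} gives $|d_n^*/\tr\hSig^{-1}-1|\le\delta$ and $|b_n-\beta|\le\delta\beta$. Also $b_n\le\delta$ and $|g-1|\le C\sqrt{t/Q}$. Dividing \eqref{eq:split} by $\tr\hSig^{-1}$ proves \eqref{eq:couple}.

\end{document}
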